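# Dimension-free thresholds for exact regularization of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex penalty of small weight can leave the solution of a linear program unchanged. Friedlander, Kubal, Plan, and Scott estimated the probability of this event for a Gaussian cost. Their bounds deteriorate with the dimension and match only under a membership or nondegeneracy condition. The sharp results obtained since then concern 0/1 polytopes. This paper gives dimension-free two-sided bounds for every polytope and every convex regularizer that is differentiable at the vertices. The bounds agree up to an absolute constant on a range of weights that is larger by the square root of the dimension, apart from a logarithm. Both the limiting constant and the logarithm are optimal. The main tool is a packing property of shifted normal cones. For quadratic regularization, the results determine the mean threshold within a factor of two on every polytope containing the origin, characterize the exponential limit law, and give the order of the threshold for optimal transport with bounded integer marginals.

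**Key words.** Exact regularization, linear programming, normal fan, Gaussian width, optimal transport

## 1. Introduction

A convex penalty can make a linear program easier to solve, and a sufficiently light penalty often does so without moving the solution. The admissible weight depends on that solution, so it is unknown when the weight must be chosen. An average-case analysis asks for its distribution under a random cost.

Let $Q=\{x\in\mathbb R^n\mid Ax\le b\}$ be a polytope with at least two vertices. We compare

$$\text{minimize }\{-g\cdot x\mid x\in Q\}\tag{$P_0$}$$

with

$$\text{minimize }\{-g\cdot x+\varepsilon\psi(x)\mid x\in Q\},\tag{$P_\varepsilon$}$$

where $g\sim\mathcal N(0,I_n)$. Throughout, $\psi:\mathbb R^n\to(-\infty,\infty]$ is convex, is finite and continuous on $Q$, and has a subgradient at each vertex. The *threshold* is

$$\bar\varepsilon=\sup\{\varepsilon\ge0\mid \mathrm{Sol}(P_{\varepsilon'})\subseteq\mathrm{Sol}(P_0)\text{ for all }\varepsilon'\in[0,\varepsilon)\}.$$

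Its deterministic theory goes back to Mangasarian and Meyer [11]; see also Friedlander and Tseng [8].

Friedlander, Kubal, Plan, and Scott [7] introduced the Gaussian model. Their central estimate [7, Theorem 1.3] compares the measure of a cone with that of its shift by $w$, at the cost of a factor $\exp(\|w\|\sqrt n)$. If the gradients of $\psi$ at the vertices have norm at most $B$, the resulting bounds on the failure probability match for $\varepsilon B\lesssim n^{-1/2}$ [7, Theorem 3.3]. This requires the *membership condition* that each gradient lie in the normal cone of its vertex. Without membership, the lower bound needs nondegenerate vertices, and its range can shrink by a condition number.

We remove the dimension, the condition number, and both structural hypotheses.

### 1.1. Normal cones, edges, and flux

Write $\gamma$ for the law of $g$, $\phi$ for its density, and $r_\pm=\max(\pm r,0)$. The polytope may be degenerate and need not be full-dimensional. Almost surely $P_0$ has a unique solution $z^\star$, which equals the vertex $z$ with probability $\gamma(N(z))$. Here

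$$N(z)=\{x\mid x\cdot(z-z')\ge0\text{ for every vertex }z'\text{ adjacent to }z\}$$

is the normal cone. Its facets are the normal cones $N(f)$ of the edges $f=[z,z']$. The inward unit normal of $N(f)$ is $(z-z')/|f|$, where $|f|=\|z-z'\|$. Each edge receives the weight

$$\omega_f=\int_{N(f)}\phi\,d\sigma,$$

where $\sigma$ is surface measure. Thus $\omega_f$ is the external angle at $f$ divided by $\sqrt{2\pi}$.

Let $T$ be a full-dimensional polyhedral cone with facets $T^i$ and inward unit normals $s^i$. For $v\in\mathbb R^n$, define the *margin* and the *flux* by

$$M(T,v)=T\setminus(T+v),\qquad F(T,v)=\sum_i(s^i\cdot v)_+\int_{T^i}\phi\,d\sigma.$$

Both quantities come from [7, Section 3].

### 1.2. The law of the threshold

For $\varepsilon>0$, let $\mathrm{ER}(\varepsilon)$ be the event that $z^\star$ solves $P_\varepsilon$. Almost surely it coincides with $\{\bar\varepsilon\ge\varepsilon\}$. Indeed, for $\varepsilon'<\varepsilon$ the objective of $P_{\varepsilon'}$ is a convex combination of those of $P_0$ and $P_\varepsilon$. This gives one inclusion, and letting $\varepsilon'\uparrow\varepsilon$ gives the other.

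Fix $v_z\in\partial\psi(z)$ at each vertex and put $v^\star=v_{z^\star}$. The first-order optimality condition gives

$$\mathrm{ER}^c(\varepsilon)\subseteq\{g\in M(N(z^\star),\varepsilon v^\star)\},\tag{1.1}$$

with equality if $\psi$ is differentiable at the vertices. Define the *failure rate* of the vertex $z$ by

$$\lambda_z=\frac{F(N(z),v_z)}{\gamma(N(z))}=\frac1{\gamma(N(z))}\sum_{f=[z,z']}\omega_f\,\frac{\big(v_z\cdot(z-z')\big)_+}{|f|},$$

and set

$$\lambda=\lambda_{z^\star},\quad \Lambda=\mathbb E\lambda,\quad Y=g\cdot v^\star,\quad L=\big(\mathbb E\|v^\star\|^2\big)^{1/2},\quad B=\max_z\|v_z\|.$$

**Theorem 1.1 (Dimension-free failure probability).** *Let $Q$ be any polytope and let $\psi$ be differentiable at its vertices. For $\varepsilon>0$, put $u=\mathbb E\min(1,\varepsilon\lambda)$. Then*

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\ \ge\ \mathbb E\big(1-e^{-\varepsilon\lambda}\big)\ \ge\ (1-e^{-1})\,u,\tag{1.2}$$

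$$\mathbb P(\mathrm{ER}^c(\varepsilon))\ \le\ u+\varepsilon\,\mathbb EY_-\ \le\ u+\varepsilon L,\tag{1.3}$$

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\ \le\ u\,\exp\Big(\varepsilon B\sqrt{2\log(1+1/u)}+\tfrac12\varepsilon^2B^2\Big).\tag{1.4}$$

*The right side of (1.4) is read as zero when $u=0$. The upper bounds hold without differentiability, for any choice of subgradients.*

In particular,

$$0.63\,u\le\mathbb P(\mathrm{ER}^c(\varepsilon))\le2u\qquad\text{whenever}\qquad\varepsilon B\sqrt{2\log(1+1/u)}\le\tfrac12 .$$

At any fixed level $u$, the failure probability is therefore determined up to an absolute constant for $\varepsilon B\lesssim1$. The range in [7] is $\varepsilon B\lesssim n^{-1/2}$.

**Corollary 1.2 (Location of the threshold).** *For every polytope and every $\varepsilon>0$,*

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le\varepsilon(\Lambda+L),\qquad \mathbb E\bar\varepsilon\ge\frac1{2(\Lambda+L)}.$$

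*If $\psi$ is differentiable at the vertices, then $\mathbb E\bar\varepsilon\le\mathbb E(1/\lambda)$. If also $\lambda_{\min}=\min_z\lambda_z>0$, then for all $t>0$,*

$$1-e^{-t}\le\mathbb P(\lambda\bar\varepsilon<t)\le t\,(1+L/\lambda_{\min}).$$

When the rates are large compared with $L$, the variable $\lambda\bar\varepsilon$ thus lies, asymptotically and in stochastic order, between a uniform variable on $[0,1]$ and a standard exponential variable. Section 5 shows that both extremes occur.

#### 1.2.1. Other cost distributions and nonsmooth regularizers

Theorem 1.1 and Corollary 1.2 hold for every cost density $\phi=e^{-U}$ with $U\in C^2$ and $0\preceq\nabla^2U\preceq I$. The only change is that $Y=\nabla U(g)\cdot v^\star$. We prove them in this generality, which includes the smoothed model $g\sim\mathcal N(\bar c,I_n)$ with an arbitrary base cost $\bar c$.

The lower bound (1.2) can fail without differentiability. On $[-1,1]^n$ with $\psi=\|\cdot\|_\infty$, the threshold is $\|g\|_1$, whereas the subgradients $v_z=z/n$ give $\lambda=\sqrt{2/\pi}$.

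### 1.3. Summary of contributions

1. *A general two-sided law.* Theorem 1.1 bounds the failure probability on both sides, with no dependence on dimension or conditioning.
2. *Packing of shifted cones.* Lemma 2.1 replaces the membership condition by a property of every convex regularizer. Proposition 2.2 also sharpens both sides of [7, Theorem 1.3] for convex cones.
3. *Explicit guarantees.* Corollary 3.2 bounds the rates for polytopes without short edges, for integer polytopes, and for linear perturbations of the assignment problem.
4. *Quadratic regularization.* Theorem 4.1 gives multiplicative bounds for all $\varepsilon$ and a criterion for the exponential limit law. Corollary 4.2 treats transport with unequal marginals.
5. *Optimality.* Proposition 5.1 shows that the limiting constants and the logarithm in Theorem 1.1 cannot be improved, and that its upper bounds are false for a single cone.

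All proofs are collected in Section 6.

### 1.4. Recent work

The closest work after [7] is that of Friedlander [6] on 0/1 polytopes in the smoothed model. There, the threshold of the quadratic regularizer centered at the circumcenter equals twice the $\infty$-norm stability radius. He bounds its lower tail through the Gaussian width and proves an exponential limit law under a sufficient condition. For the $d\times d$ assignment problem, this identifies the scale $1/(d\sqrt{2\log d})$ and improves the bound of order $d^{-3/2}$ in [7].

His proof sums the measures of shifted normal cones, each of which stays inside the original cone because membership holds. We borrow the idea of summing over the whole normal fan before estimating. Our observation is that the shifted cones remain disjoint when membership fails. Their union is then no longer the event $\mathrm{ER}(\varepsilon)$, but disjointness controls the error term in a separate estimate of the margins. Change-of-variables inequalities for injective shifts of Gaussian measure are classical [15].

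González-Sanz and Nutz [9] give a deterministic formula for the quadratic threshold, and Beier and Vöcking [1] bound the optimality gap of binary programs with random costs. Integrals over facets of the normal fan appear in the shadow simplex analysis of Dadush and Hähnle [5]. The use of edge lengths in Corollary 3.2 parallels shadow bounds such as those of Black and Criado [2]. Chernozhukov and Koike [4] bound the boundary layers of one polyhedron by a Gaussian width, whereas we need bounds relative to the measure of each cone. The logarithm in (1.4) has the same form as in the Kuelbs–Li inequality [10] for translates of a fixed set.

## 2. Shifted cone bounds

### 2.1. Packing the shifted cones

The margin $M(T,\varepsilon v)$ is swept out by moving part of the boundary of $T$ in the direction $v$. The flux can underestimate its measure only where the Gaussian density grows along this motion, which is where $x\cdot v<0$. We therefore need to control the negative part of $Y$. Cauchy–Schwarz gives $Y_-\le B\|g\|\approx B\sqrt n$. Convexity of $\psi$ removes the factor $\sqrt n$.

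**Lemma 2.1 (Packing inequality).** *For every $t\ge0$, the sets $\operatorname{int}N(z)+tv_z$ are pairwise disjoint, and*

$$\mathbb E\exp\big(-tY-\tfrac12t^2\|v^\star\|^2\big)\le1.\tag{2.1}$$

*Consequently $\mathbb EY_-\le\sqrt{2/e}\,L$, and every event $\mathcal A$ of positive probability satisfies*

$$\mathbb E[Y_-\mid\mathcal A]\le B\sqrt{2\log\big(1+1/\mathbb P(\mathcal A)\big)}.\tag{2.2}$$

### 2.2. A centroid bound and the membership condition

For one convex cone, the centroid can replace the dimension. The ingredients of the next result are standard, and its lower bound is an intermediate step in the proof of [7, Theorem 1.3].

**Proposition 2.2 (Shifted cones and centroids).** *Let $V\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior, dual cone $V^*$, and centroid $m=\mathbb E[g\mid g\in V]$. Write $w=w_1+w_2$, where $w_1$ is the projection of $w$ onto $V^*$. Then*

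$$\exp\big(-m\cdot w-\tfrac12\|w\|^2\big)\le\frac{\gamma(V+w)}{\gamma(V)}\le\exp\Big(-m\cdot w_2-\max\big\{m\cdot w_1,\tfrac12\|w_1\|^2\big\}\Big).$$

*Moreover, $\|m\|^2\le\min\{n,\,2\log(1/\gamma(V))\}$.*

Since $m\in V$, we have $m\cdot w\le\|m\|\operatorname{dist}(w,-V^*)$ and $-m\cdot w_2\le\|m\|\operatorname{dist}(w,V^*)$. Hence, for convex cones, both bounds of [7, Theorem 1.3] hold with $\|m\|$ in place of $\sqrt n$. This sharpens [7, Corollary 2.2] as follows; for the quadratic case on 0/1 polytopes, compare [6, Theorem 3.1].

**Corollary 2.3 (Membership).** *Suppose that $Q$ has $K$ vertices and that $v_z\in N(z)$ at each of them. Then $\Lambda\le L\min\{\sqrt n,\sqrt{2\log K}\}$ and*

$$\mathbb P(\mathrm{ER}(\varepsilon))\ge\mathbb E\exp\big(-\varepsilon\lambda-\tfrac12\varepsilon^2\|v^\star\|^2\big)\ge\exp\big(-\varepsilon\Lambda-\tfrac12\varepsilon^2L^2\big).$$

Under membership, the first inequality in (1.2) is thus an equality up to an additive error $\varepsilon^2L^2/2$.

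## 3. Margin bounds via chords

### 3.1. The margin of one cone

We slice the cone into chords parallel to the shift. Unlike the facet prisms of [7, Lemma 3.1], this description records where each chord leaves the cone, so it is exact without membership.

**Lemma 3.1 (Measure of the margin).** *Let $T$ be a full-dimensional polyhedral cone and let $v\in\mathbb R^n$. Write $M_t=M(T,tv)$, $F=F(T,v)$, and $y(x)=x\cdot v$. Then, for $t\ge0$:*

1. *$\gamma(M_t)\ge\gamma(T)\big(1-e^{-tF/\gamma(T)}\big)$.*
2. *The function $t\mapsto\gamma(M_t)$ is absolutely continuous, and $\frac{d}{dt}\gamma(M_t)\le F-\int_{M_t}y\,d\gamma$ almost everywhere.*
3. *$\int_{M_t}\exp\big(-ty_--\tfrac12t^2\|v\|^2\big)\,d\gamma\le tF$.*
4. *$F(T,v)-F(T,-v)=\int_Ty\,d\gamma$.*

### 3.2. Edge decomposition

For an edge $f=[z,z']$, put $s_f=(z-z')/|f|$. Each edge contributes to the flux at both of its endpoints, so

$$\Lambda=\sum_{f=[z,z']}\omega_f\big[(s_f\cdot v_z)_++(s_f\cdot v_{z'})_-\big].\tag{3.1}$$

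Apply Lemma 3.1(4) with $T=N(z)$ and $v=z$, and sum over the vertices. This recovers the classical edge formula [14] for the Gaussian width:

$$W:=\mathbb E\max_{x\in Q}g\cdot x=\sum_f\omega_f|f|.\tag{3.2}$$

Comparing (3.1) with (3.2) gives guarantees that require no solid angles.

**Corollary 3.2 (Explicit guarantees).** *For every $\varepsilon>0$:*

1. *If all edges have length at least $\ell$, then $\mathbb P(\mathrm{ER}^c(\varepsilon))\le\varepsilon B(1+2W/\ell)$.*
2. *If all vertices are integral and $\|v_z\|_\infty\le\kappa$, then $\mathbb P(\mathrm{ER}^c(\varepsilon))\le\varepsilon(2\kappa W+L)$.*
3. *If $Q$ is the $d\times d$ Birkhoff polytope and $\psi(x)=p\cdot x$, then, with entrywise norms,*
$$\mathbb P(\mathrm{ER}^c(\varepsilon))\le\varepsilon\Big(\frac{\sqrt{2\log d}}d\|p\|_1+\|p\|_2\Big).$$

Suppose that $p$ has $d$ nonzero entries, each equal to $\pm1$. Part 3 gives exact regularization with high probability for $\varepsilon=o(d^{-1/2})$. The bound in [7, Corollary 3.4] carries a factor of about $\exp(\varepsilon d^{3/2})$. The stability radius of [6], which protects against all directions at once, allows $\varepsilon=o\big(1/(d\sqrt{\log d})\big)$.

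## 4. Quadratic regularization

Let $\psi=\frac12\|\cdot\|^2$, and let $o$ be the point of the affine hull of $Q$ nearest the origin. On $Q$, the functions $\psi$ and $\frac12\|\cdot-o\|^2$ differ by a constant. We work with the latter, so that $v_z=z-o$. This changes neither the threshold nor the rates. Put

$$R=\max_z\|z-o\|,\qquad D=\sum_f\omega_f\operatorname{dist}(o_f,f),$$

where $o_f$ is the point nearest the origin on the line through the edge $f$. The *defect* $D$ vanishes exactly when the membership condition holds.

**Theorem 4.1 (Quadratic regularization on any polytope).** *We have $\Lambda=W+D$, and the following statements hold.*

1. *For every $\varepsilon>0$,*
$$1-\frac R{2W}\ \le\ \frac{\mathbb P(\mathrm{ER}^c(\varepsilon))}{1-e^{-\varepsilon W}}\ \le\ 1+\frac DW+\frac R{2W}.$$
2. *Along any sequence of polytopes with $R/W\to0$, the variable $W\bar\varepsilon$ converges in law to a standard exponential if and only if $\lambda/W\to1$ in probability.*
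3. *If $o\in Q$, and in particular if $0\in Q$, then for every $\varepsilon>0$,*
$$(1-e^{-1})\,u\le\mathbb P(\mathrm{ER}^c(\varepsilon))\le u,\qquad \tfrac12\,\mathbb E(1/\lambda)\le\mathbb E\bar\varepsilon\le\mathbb E(1/\lambda).$$
4. *Suppose that all vertices are integral and satisfy $\|z-c\|_\infty\le\kappa$ for some $c$ orthogonal to $Q-Q$. Then $W+D\le\max(1,\kappa)\,W$.*

When $R\ll W$, part 1 shows that no polytope has a typical threshold of larger order than $1/W$, and that this order is attained whenever $D=O(W)$. The cubes $[\kappa-1,\kappa]^n$, with $\kappa$ a positive integer, give equality in part 4.

**Corollary 4.2 (Transport with integer marginals).** *Fix $k$. Let $Q$ be the polytope of nonnegative matrices, of any shape, with prescribed row and column sums in $\{1,\dots,k\}$ and total mass $d$. As $d\to\infty$, we have $W\sim d\sqrt{2\log d}$ and, uniformly in $\varepsilon>0$,*

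$$1-o(1)\le\frac{\mathbb P(\mathrm{ER}^c(\varepsilon))}{1-e^{-\varepsilon W}}\le\max(1,k/2)+o(1).$$

*Thus $\bar\varepsilon$ has order $1/(d\sqrt{\log d})$ in probability. For $k\le2$, the variable $d\sqrt{2\log d}\;\bar\varepsilon$ converges in law to a standard exponential.*

The case $k=1$ is due to Friedlander [6]. For general $k$, these polytopes can be degenerate and can violate membership. Membership fails, for example, when both marginals are $(4,1)$.

## 5. Sharpness of the bounds

**Proposition 5.1 (Optimality).**

1. *There are instances and scales $\delta$ with $\delta B\to0$ and $\delta\lambda\to1$ in probability, for which $\bar\varepsilon/\delta$ converges in law to a standard exponential.*
2. *There are instances and scales with the same two properties, for which $\bar\varepsilon/\delta$ converges in law to a uniform variable on $[0,1]$.*
3. *There are instances with $B=1$ such that, for each fixed $\varepsilon>0$, we have $u\to0$ and*
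$$\log\frac{\mathbb P(\mathrm{ER}^c(\varepsilon))}u\sim\varepsilon B\sqrt{2\log(1+1/u)}.$$
4. *There are polyhedral cones $T$ and vectors $v$ with $\|v\|\to0$ and $F(T,v)/\gamma(T)\to0$, but $\gamma(M(T,v))/\gamma(T)\to1$.*

At $\varepsilon=\delta$, the first two families both have $u\to1$, and their failure probabilities tend to $1-e^{-1}$ and $1$. Hence no estimate in terms of the rates can narrow the gap between (1.2) and (1.3) as $\varepsilon B\to0$. Part 3 shows that the logarithm in (1.4) is needed, with its exact constant. Part 4 shows that (1.3) and (1.4) have no analogue for a single cone, so their proof must use the relation between different vertices.

## 6. Proofs

We use two published inequalities.

- *Prékopa's theorem* [13]. If $H(x,t)$ is jointly log-concave, then $t\mapsto\int H(x,t)\,dx$ is log-concave.
- *The Gaussian Poincaré inequality* [3]. An $R$-Lipschitz function of a standard Gaussian vector has variance at most $R^2$.

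In the first four proofs, $\phi=e^{-U}$ is any density as in Section 1.2.1, and $y(x)=\nabla U(x)\cdot v$. Such a density decays exponentially, because it is log-concave, and $\nabla U$ grows at most linearly. All integrals below are therefore finite. Taylor's theorem gives

$$\phi(x+h)\ge\phi(x)\exp\big(-\nabla U(x)\cdot h-\tfrac12\|h\|^2\big),\tag{6.1}$$

with equality in the Gaussian case.

**Proof of Lemma 2.1.** Let $z\ne z'$ be vertices, $x\in\operatorname{int}N(z)$, and $x'\in N(z')$. Then $x\cdot(z-z')>0\ge x'\cdot(z-z')$. Adding the subgradient inequalities at $z$ and $z'$ gives $(v_z-v_{z'})\cdot(z-z')\ge0$. Hence

$$\big[(x+tv_z)-(x'+tv_{z'})\big]\cdot(z-z')>0,$$

which proves disjointness. The boundaries of the cones are null, so (6.1) yields

$$1\ge\sum_z\gamma(N(z)+tv_z)=\sum_z\int_{N(z)}\phi(x+tv_z)\,dx\ge\mathbb E\exp\big(-tY-\tfrac12t^2\|v^\star\|^2\big).$$

This is (2.1). For $t>0$, the inequality $r_+\le e^{r-1}$ gives

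$$Y_-\le\frac t2\|v^\star\|^2+\frac1t\big(-tY-\tfrac12t^2\|v^\star\|^2\big)_+\le\frac t2\|v^\star\|^2+\frac1{et}\exp\big(-tY-\tfrac12t^2\|v^\star\|^2\big).$$

Thus $\mathbb EY_-\le tL^2/2+1/(et)$. The infimum over $t$ is $\sqrt{2/e}\,L$.

Finally, (2.1) implies $\mathbb Ee^{-tY}\le e^{t^2B^2/2}$. Since $e^{tY_-}\le1+e^{-tY}$, Jensen's inequality gives

$$\exp\big(t\,\mathbb E[Y_-\mid\mathcal A]\big)\le1+\frac{e^{t^2B^2/2}}{\mathbb P(\mathcal A)}\le\Big(1+\frac1{\mathbb P(\mathcal A)}\Big)e^{t^2B^2/2}.$$

Take logarithms, divide by $t$, and minimize over $t$ to obtain (2.2). ∎

**Proof of Lemma 3.1.** Assume $v\ne0$, since otherwise all claims are trivial.

**Step 1: Chords and flux.** Write $x=\xi+sv$ with $\xi\in v^\perp$, so that $dx=\|v\|\,ds\,d\xi$. Let $P$ be the projection of $T$ onto $v^\perp$. For $\xi\in P$, the set $\{s\mid\xi+sv\in T\}$ is a closed interval with endpoints $a=a(\xi)$ and $b=b(\xi)$, possibly infinite. We have $a<b$ on the interior of $P$, hence almost everywhere. Put $\phi_\xi(s)=\phi(\xi+sv)$. Then $\phi_\xi'=-y\phi_\xi$ and $\phi_\xi(\pm\infty)=0$.

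The finite lower endpoints of the chords are exactly the points of the facets $T^i$ with $s^i\cdot v>0$. Projection onto $v^\perp$ is injective on the union of these facets. Its Jacobian on $T^i$ is $(s^i\cdot v)/\|v\|$, and distinct facets meet in $\sigma$-null sets. The same reasoning applies to the upper endpoints. Therefore

$$F(T,v)=\|v\|\int_P\phi_\xi(a)\,d\xi,\qquad F(T,-v)=\|v\|\int_P\phi_\xi(b)\,d\xi.\tag{6.2}$$

Since $\phi_\xi(a)-\phi_\xi(b)=\int_a^by\phi_\xi\,ds$, part 4 follows.

If no facet has $s^i\cdot v>0$, then $-v\in T$, the margins are empty, and $F=0$. We may therefore assume that some facet does, so that $a$ is finite on $P$.

**Step 2: Upper bounds.** A point $\xi+sv$ of $T$ lies in $M_t$ exactly when $s<a+t$. Hence

$$\gamma(M_t)=\int_0^t\|v\|\int_P\phi_\xi(a+\tau)\,\mathbf 1_{\{a+\tau\le b\}}\,d\xi\,d\tau,\tag{6.3}$$

which proves absolute continuity. With $b_t=\min(a+t,b)$, we have

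$$\phi_\xi(a+t)\,\mathbf 1_{\{a+t\le b\}}\le\phi_\xi(b_t)=\phi_\xi(a)-\int_a^{b_t}y\phi_\xi\,ds.$$

Integration over $\xi$ gives part 2.

Next let $x=\xi+(a+\tau)v\in M_t$, so that $0\le\tau<t$. Inequality (6.1) with $h=-\tau v$ gives

$$\phi_\xi(a)\ge\phi(x)\exp\big(\tau y(x)-\tfrac12\tau^2\|v\|^2\big)\ge\phi(x)\exp\big(-ty(x)_--\tfrac12t^2\|v\|^2\big).$$

Each chord meets $M_t$ in a parameter interval of length at most $t$. Integrating and using (6.2) proves part 3.

**Step 3: Lower bound.** The set $\{(x,t)\mid x\in T,\ x-tv\in T\}$ is convex. By Prékopa's theorem,

$$G(t)=\frac{\gamma(T\cap(T+tv))}{\gamma(T)}=1-\frac{\gamma(M_t)}{\gamma(T)}$$

is log-concave, and $G(0)=1$. Thus, for $0<\tau<t$,

$$G(t)\le G(\tau)^{t/\tau}\le\exp\Big(-\frac t{\gamma(T)}\cdot\frac{\gamma(M_\tau)}\tau\Big).$$

By (6.2), (6.3), and Fatou's lemma, $\liminf_{\tau\downarrow0}\gamma(M_\tau)/\tau\ge F$. Letting $\tau\downarrow0$ proves part 1. ∎

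**Proof of Theorem 1.1.** Let $\mathcal A$ be the event on the right of (1.1), and put

$$q_z(\varepsilon)=\mathbb P(\mathcal A\mid z^\star=z),\qquad\eta_z=\mathbb E[Y_-\mid z^\star=z].$$

Apply Lemma 3.1 with $T=N(z)$ and $v=v_z$. Since $-\int_{M_t}y\,d\gamma\le\int_Ty_-\,d\gamma$, parts 1 and 2 give

$$1-e^{-\varepsilon\lambda_z}\le q_z(\varepsilon)\le\min\{1,\varepsilon(\lambda_z+\eta_z)\}.\tag{6.4}$$

For differentiable $\psi$ we have $\mathcal A=\mathrm{ER}^c(\varepsilon)$. Averaging the left inequality and using $1-e^{-r}\ge(1-e^{-1})\min(1,r)$ proves (1.2).

The right side of (6.4) is at most $\min(1,\varepsilon\lambda_z)+\varepsilon\eta_z$. By Lemma 2.1, $\mathbb E\eta_{z^\star}=\mathbb EY_-\le L$. This proves (1.3).

For (1.4), note that the integrand in Lemma 3.1(3) is at most one. With $t=\varepsilon$, the integral is therefore at most $\gamma(N(z))\min(1,\varepsilon\lambda_z)$. Summing over $z$ gives

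$$\mathbb E\big[\mathbf 1_{\mathcal A}\exp\big(-\varepsilon Y_--\tfrac12\varepsilon^2B^2\big)\big]\le u.$$

If $\mathbb P(\mathcal A)\le u$, there is nothing to prove. Otherwise, Jensen's inequality conditional on $\mathcal A$ and (2.2) yield

$$\mathbb P(\mathcal A)\le u\exp\Big(\varepsilon B\sqrt{2\log\big(1+1/\mathbb P(\mathcal A)\big)}+\tfrac12\varepsilon^2B^2\Big).$$

This forces $u>0$. Since $\mathbb P(\mathcal A)>u$, we may replace $\mathbb P(\mathcal A)$ by $u$ inside the logarithm.

Both upper bounds used only the inclusion (1.1), so they hold for arbitrary subgradients. ∎

**Proof of Corollary 1.2.** The first bound follows from (1.3) and $u\le\varepsilon\Lambda$. Insert it, and then (1.2), into $\mathbb E\bar\varepsilon=\int_0^\infty\mathbb P(\mathrm{ER}(\varepsilon))\,d\varepsilon$ to obtain the two bounds on the mean. For the last claim, take $\varepsilon=t/\lambda_z$ in (6.4) and average over $z$, using $\mathbb E(\eta_{z^\star}/\lambda)\le L/\lambda_{\min}$. ∎

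From here on, $g$ is standard Gaussian.

**Proof of Proposition 2.2.** A change of variables gives

$$\frac{\gamma(V+w)}{\gamma(V)}=e^{-\|w\|^2/2}\,\mathbb E[e^{-w\cdot g}\mid g\in V].$$

Jensen's inequality gives the lower bound. The logarithm of this ratio is concave in $w$ by Prékopa's theorem, and its gradient at zero is $-m$. Hence

$$\gamma(V+w)\le\gamma(V)e^{-m\cdot w}\quad\text{for all }w.\tag{6.5}$$

Since $w_1\in V^*$ and $w_1\perp w_2$, every $x\in V+w_2$ satisfies $x\cdot w_1\ge0$. Therefore

$$\gamma(V+w)=\int_{V+w_2}\phi(x+w_1)\,dx\le e^{-\|w_1\|^2/2}\gamma(V+w_2)\le\gamma(V)e^{-\|w_1\|^2/2-m\cdot w_2}.$$

Together with (6.5), this is the upper bound.

The norm and direction of $g$ are independent, so $\|m\|\le\mathbb E\|g\|\le\sqrt n$. The lower bound at $w=-m$ gives $\gamma(V)e^{\|m\|^2/2}\le1$. ∎

**Proof of Corollary 2.3.** Let $m_z$ be the centroid of $N(z)$. Membership gives $F(N(z),-v_z)=0$, so $\lambda_z=m_z\cdot v_z$ by Lemma 3.1(4). It also gives $N(z)+\varepsilon v_z\subseteq N(z)$. Sum the lower bound of Proposition 2.2 over the vertices and apply Jensen's inequality to obtain the probability bounds.

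By Cauchy–Schwarz, $\Lambda^2\le L^2\,\mathbb E\|m_{z^\star}\|^2$. The last expectation is at most $n$. It is also at most twice the entropy of $z^\star$, hence at most $2\log K$. ∎

**Proof of Corollary 3.2.** By Corollary 1.2, it suffices to bound $\Lambda$.

For part 1, each bracket in (3.1) is at most $2B\le2B|f|/\ell$. Apply (3.2) and $L\le B$.

For part 2, every integer vector $h$ satisfies $\|h\|_1\le\|h\|^2$. Hence

$$\|s_f\|_1\le|f|,\tag{6.6}$$

and each bracket is at most $2\kappa|f|$.

For part 3, the entries of an edge vector lie in $\{0,\pm1\}$, so $|s_{f,i}|=|f|\,s_{f,i}^2$. Thus

$$\Lambda=\sum_f\omega_f|s_f\cdot p|\le\sum_i|p_i|\sum_f\omega_f|f|\,s_{f,i}^2.$$

Row and column permutations act transitively on the $d^2$ coordinates, so the inner sums are equal. By (3.2), each is $W/d^2$. Bounding the contribution of each row by its largest entry gives $W\le d\sqrt{2\log d}$. ∎

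**Proof of Theorem 4.1.** For $f=[z,z']$, put $\alpha=s_f\cdot z'$ and $\beta=s_f\cdot z=\alpha+|f|$. Since $s_f\perp o$, the bracket in (3.1) is

$$\beta_++\alpha_-=|f|+\operatorname{dist}(0,[\alpha,\beta])=\max\{|f|,\beta,-\alpha\}.\tag{6.7}$$

The middle expression and (3.2) give $\Lambda=W+D$.

**Part 1.** Here $Y=\max_{x\in Q}g\cdot(x-o)$. This function of $g$ is $R$-Lipschitz and has mean $W$. Put $\delta_z=\mathbb E[(W-Y)_+\mid z^\star=z]$. The Poincaré inequality gives

$$\mathbb E\delta_{z^\star}=\tfrac12\,\mathbb E|Y-W|\le R/2.$$

Use $-y\le-W+(W-y)_+$ in Lemma 3.1(2) to obtain $q_z'\le\lambda_z+\delta_z-Wq_z$ almost everywhere. Since $q_z(0)=0$, integration and (6.4) give

$$1-e^{-\varepsilon\lambda_z}\le q_z(\varepsilon)\le\frac{\lambda_z+\delta_z}W\big(1-e^{-\varepsilon W}\big).\tag{6.8}$$

Averaging over $z$ proves the upper bound.

By Lemma 3.1(4),

$$\lambda_z\ge\mathbb E[Y\mid z^\star=z]\ge W-\delta_z.\tag{6.9}$$

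The function $r\mapsto1-e^{-\varepsilon r}$ is increasing, concave, and zero at zero. Therefore

$$1-e^{-\varepsilon\lambda_z}\ge\min(1,\lambda_z/W)\big(1-e^{-\varepsilon W}\big)\ge(1-\delta_z/W)\big(1-e^{-\varepsilon W}\big).$$

Averaging proves the lower bound.

**Part 2.** We have $\mathbb E\delta_{z^\star}/W\to0$. If $\lambda/W\to1$ in probability, then (6.8) shows that $q_{z^\star}(t/W)\to1-e^{-t}$ in probability. These variables are bounded, so their means converge as well.

Conversely, suppose that the exponential limit holds, and put $X=e^{-\lambda/W}-e^{-1}$. By (1.2),

$$\mathbb EX\ge\mathbb P(W\bar\varepsilon\ge1)-e^{-1}\to0.$$

By (6.9), $\mathbb EX_+\le\mathbb E\delta_{z^\star}/W\to0$. Hence $\mathbb E|X|\to0$, and $\lambda/W\to1$ in probability.

**Part 3.** If $o\in Q$, then $Y\ge0$, and the probability bounds are (1.2) and (1.3). These inequalities also give

$$\mathbb E(1-\varepsilon\lambda)_+\le\mathbb P(\bar\varepsilon\ge\varepsilon)\le\mathbb Ee^{-\varepsilon\lambda}.$$

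Integrate over $\varepsilon$, with the convention $1/0=\infty$.

**Part 4.** Since $s_f\perp c$, inequality (6.6) gives $|\alpha|,|\beta|\le\kappa|f|$. Apply the last expression in (6.7) and then (3.2). ∎

**Proof of Corollary 4.2.** Transportation polytopes with integer marginals have integral vertices. Here their entries lie in $[0,k]$, so $R\le\sqrt{kd}$. Theorem 4.1(4) applies with $\kappa=k/2$ and with $c$ the constant matrix with entries $k/2$. By Theorem 4.1(1), it remains to estimate $W$. For $k=1$ the estimate is known [12]; we adapt the usual greedy argument.

Let $\mu(j)$ be the expected maximum of $j$ independent standard Gaussians, with $\mu(0)=0$. This function is nondecreasing, and $\mu(j)\sim\sqrt{2\log j}$. There are at most $d$ columns, so bounding each row by its largest entry gives $W\le d\,\mu(d)$.

For the lower bound, fill the rows in order. Let $r_i$ be the $i$th row sum and $d_i=\sum_{j\ge i}r_j$. Before row $i$ is filled, at least $d_i/k$ columns have spare capacity.

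- If $d_i\ge k^2$, choose $r_i$ disjoint groups of $\lfloor d_i/k^2\rfloor$ such columns, without looking at row $i$ of $g$. Send one unit to the column with the largest entry in each group.
- If $d_i<k^2$, fill the row in any feasible integral way, without looking at row $i$ of $g$.

The rows of $g$ are independent, so

$$W\ge\sum_ir_i\,\mu\big(\lfloor d_i/k^2\rfloor\big)\ge\sum_{j=1}^d\mu\big(\lfloor j/k^2\rfloor\big)\sim d\sqrt{2\log d}.$$

In particular $R/W\to0$, and the claims follow. ∎

**Proof of Proposition 5.1.** Let $\Phi$ be the standard normal distribution function.

**Part 1.** Take $Q=[-1,1]^n$ and $\psi=\frac12\|\cdot\|^2$, as in [7, Section 4]. Then $\lambda=n\sqrt{2/\pi}$, $B=\sqrt n$, and $\bar\varepsilon=\min_i|g_i|$. With $\delta=1/\lambda$,

$$\mathbb P(\bar\varepsilon\ge t\delta)=\big(2\Phi(-t\delta)\big)^n\to e^{-t}.$$

**Part 2.** Write the cost as $(x,\xi)\in\mathbb R\times\mathbb R^n$, and put $\rho=\|\xi\|_1/(n\sqrt{2/\pi})$. Then $\rho\to1$ in probability as $n\to\infty$. For an integer $k\ge1$, set $\delta=k^{-1/2}$ and

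$$Q=\operatorname{conv}\big\{(j,c_j\theta)\ \big|\ j\in\{-k,\dots,k\},\ \theta\in\{\pm1\}^n\big\},\qquad c_j=\frac{\delta(k^2+1-j^2)}{2n\sqrt{2/\pi}}.$$

Let $\psi$ be the first coordinate, so that $B=1$. The optimal $\theta$ is the sign vector of $\xi$, and the optimal $j$ maximizes $jx-\delta\rho j^2/2$. For $|j|<k$, the normal cone at $(j,c_j\theta)$ is therefore

$$\big\{\theta_i\xi_i\ge0\text{ for all }i,\quad (j-\tfrac12)\delta\rho\le x\le(j+\tfrac12)\delta\rho\big\}.$$

On this cone $\bar\varepsilon=x-(j-\frac12)\delta\rho$. By (6.2), its rate is

$$\frac{\mathbb E\,\Phi'\big((j-\frac12)\delta\rho\big)}{\mathbb E\big[\Phi\big((j+\frac12)\delta\rho\big)-\Phi\big((j-\frac12)\delta\rho\big)\big]}.$$

First let $n\to\infty$, which replaces $\rho$ by one. Then let $k\to\infty$. Since $k\delta\to\infty$, the event $|j|=k$ has vanishing probability. The rate multiplied by $\delta$ tends to one, uniformly for bounded $j\delta$. The variable $\bar\varepsilon/\delta$ becomes the fractional part of $x/\delta+\frac12$, which tends in law to the uniform distribution. A diagonal sequence $n=n(k)$ proves the claim.

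**Part 3.** Take $Q=\operatorname{conv}\{e_0,\dots,e_n\}\subset\mathbb R^{n+1}$ and $\psi(x)=-x_0$. All edges have the same weight. By (3.2), the rate is $W/n$ at $e_1,\dots,e_n$, and it is zero at $e_0$. Since $W\sim\sqrt{2\log n}$, for large $n$ we have

$$u=\frac{\varepsilon W}{n+1}=\frac1n\,e^{O(\log\log n)}.$$

With $G=\max_{i\ge1}g_i$, failure occurs exactly when $G-\varepsilon<g_0<G$, up to a null set. Define $b$ by $\Phi(-b)=1/n$, so that $b\sim\sqrt{2\log n}$. The Gaussian tail asymptotics give

$$n\,\Phi(-b+s)\sim e^{sb-s^2/2}\quad\text{for each fixed }s.$$

In particular, $G-b\to0$ in probability. Fix $0<\tau<\varepsilon/2$. Failure occurs if $|G-b|\le\tau$ and $b+\tau-\varepsilon<g_0<b-\tau$. By independence,

$$\mathbb P(\mathrm{ER}^c(\varepsilon))\ge(1-o(1))\big[\Phi(-b+\varepsilon-\tau)-\Phi(-b+\tau)\big]=\frac1n\,e^{(\varepsilon-\tau+o(1))b}.$$

Since $\tau$ is arbitrary and $b\sim\sqrt{2\log(1+1/u)}$, this is the required lower bound. The matching upper bound is (1.4).

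**Part 4.** With $\rho$ as in part 2, $r>0$, and $\ell=r^{-1/2}$, take

$$T=\{(x,\xi)\mid\xi\ge0,\ -(r+\ell)\rho\le x\le-r\rho\},\qquad v=(2\ell,0).$$

This is a polyhedral cone, because $\rho$ is linear on the orthant. Every point of $T$ with $\rho<2$ lies in $M(T,v)$. For fixed $r$ and $n\to\infty$, it follows that $\gamma(M(T,v))/\gamma(T)\to1$. By (6.2),

$$\frac{F(T,v)}{\gamma(T)}\to\frac{2\ell\,\Phi'(r+\ell)}{\Phi(r+\ell)-\Phi(r)}\le\frac{4\,\Phi'(r+\ell)}{\Phi'(r+\ell/2)}\le4e^{-\sqrt r/2}.$$

Let $r\to\infty$ along a diagonal sequence. ∎

## 7. Discussion

The flux of [7] describes the failure probability to first order at $\varepsilon=0$. After it is normalized and truncated at each vertex, it describes that probability for $\varepsilon B$ up to order one, apart from a logarithm, on every polytope. Monotonicity of the subgradients is what allows this extension.

Three questions remain open. First, the upper bounds of Theorem 1.1 can be vacuous when $\varepsilon L$ is large, and Proposition 5.1(3) shows that $u$ need not be the right quantity there. Theorem 4.1(3) covers this range for quadratic regularization when $o\in Q$. Second, a regularizer with kinks at the vertices can have a much larger threshold than a fixed subgradient suggests, and we have only one-sided bounds in that case. Third, Corollary 4.2 does not identify the limit law for $k\ge3$. By Theorem 4.1(2), the standard exponential law at scale $1/W$ holds exactly when $\lambda/W\to1$ in probability.
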